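# Selection consistency of partial correlation learning in partially linear models: a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lou and Li (2018) stated that thresholding partial correlations of partial residuals recovers the active set of a partially linear model. In their setting $\ln p=\mathcal O(n^a)$, there are $\mathcal O(n^b)$ active predictors, nonzero partial correlations are at least of order $n^{-d}$, and $a+b<(1-2d)/5$. We show that the statement fails as printed, already for $p=2$, because its hypotheses do not control the smoothing bias. We give a short proof for the whole range of exponents under two further conditions: the mean squared bias is $o_p(n^{-d})$, and either the bandwidths are equal or the sparse eigenvalues are at least of order $n^{-1/15}$. For $p\ge n$, both conditions follow from the original hypotheses if there are $o(\ln n)$ active predictors, or if the bandwidths are equal and the elliptical generator is fixed.

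*Keywords:* Martingale moment inequality; Model selection consistency; Partial faithfulness; Schur complement

## 1. Introduction

Consider $n$ independent observations from the partially linear model (PLM)

$$y=g(u)+\mathbf x^\top\boldsymbol\beta+\epsilon,\tag{1}$$

where $u$ is a scalar covariate, $\mathbf x\in\mathbb R^p$, and $g$ is unknown. The goal is to find the active set $\mathcal A=\{j:\beta_j\ne0\}$ when $p$ may grow exponentially in a power of $n$.

Bühlmann et al. [1] selected variables in normal linear models by testing partial correlations of increasing order, and Li et al. [7] treated elliptical models. Liu et al. [8] extended the method to (1) under the name TPC-PR (thresholded partial correlation on partial residuals). Their main result, Theorem 1 of [8], is its selection consistency. Their proof, the only one we know, passes tail bounds from kernel moments through products, ratios, the partial correlation recursion and Fisher's transformation. It then treats the two types of testing error separately.

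Our proof replaces this chain with two observations. First, a relative error $\eta$ in a covariance matrix changes every partial correlation by at most $2\eta$, whatever its order. Second, one martingale moment inequality bounds the relative error of the Gram matrix of the partial residuals. No result of [7] or [8] is used.

The printed theorem needs a correction, since it is false for $p=2$ (Proposition 1). We prove it for all $a+b<(1-2d)/5$ under a bias condition and a bandwidth-or-eigenvalue condition (Theorem 1). For $p\ge n$, we derive these conditions from the original ones in several cases (Corollary 1). One of them gives the literal assertion of [8], that suitable $a$ and $b$ exist, with $b=0$. We do not settle every case with $p\ge n$. In particular, unequal bandwidths combined with a large, nearly singular set of predictors remain open.

Several ingredients are known. The reduction to simultaneous correctness of the tests comes from [1, 4]. Harris and Drton [3] avoided the recursion by perturbing the correlation matrix, under an eigenvalue bound, and our Lemma 1 is a relative version of their Lemmas 1 and 3. Relative spectral errors are used for regression and partial correlations in [5, 6], and a related two-dimensional estimate appears in [12]. That smoothing errors enter only at second order is familiar from [10] and, in high dimensions, [13]. The moment inequality is that of Rio [9].

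Section 2 sets up the partial correlations, and Section 3 states the procedure and the results. Section 4 describes the counterexample. Section 5 contains the conditions and all proofs, and Section 6 concludes.

## 2. Population and sample partial correlations for the PLM

As in [8], assume $\mathrm E(\epsilon|u)=\mathrm E(\epsilon|x_j)=0$ for all $j$. The distribution may depend on $n$. Write $s=|\mathcal A|$.

### 2.1. Partial faithfulness

Let $\mathbf z=(z_0,\ldots,z_p)^\top=(y,\mathbf x^\top)^\top$, $m_j(u)=\mathrm E(z_j|u)$ and $z_j^*=z_j-m_j(u)$. We take $\boldsymbol\Sigma=\mathrm{cov}(\mathbf z^*)$ to be positive definite, so that all partial correlations are defined. Denote by $\rho(j,k|\mathcal S)$ the partial correlation of $z_j^*$ and $z_k^*$ given $\{z_l^*:l\in\mathcal S\}$, where $\mathcal S\subseteq\{1,\ldots,p\}\setminus\{j,k\}$.

**Definition 1** ([1, 8])**.** Model (1) is partially faithful if, for each $j$, the vanishing of $\rho(0,j|\mathcal S)$ for one $\mathcal S$ forces its vanishing for $\mathcal S=\{1,\ldots,p\}\setminus\{j\}$.

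We have $z_0^*=\sum_{j\in\mathcal A}\beta_jz_j^*+\epsilon$, with $\epsilon$ uncorrelated with $z_1^*,\ldots,z_p^*$. Partial faithfulness therefore gives

$$j\in\mathcal A\ \Rightarrow\ \rho(0,j|\mathcal S)\ne0\text{ for all }\mathcal S,\qquad j\notin\mathcal A\ \Rightarrow\ \rho(0,j|\mathcal A)=0.\tag{2}$$

### 2.2. Stability of sample partial correlations

Let $K$ be a kernel and $h_0,\ldots,h_p$ be bandwidths. The local linear smoother $\mathbf S_j$ has entries

$$S_{j,il}=K(t_{il})\,(1,0)\,\mathbf M_i^{-1}(1,t_{il})^\top,\qquad \mathbf M_i=\sum_{l=1}^nK(t_{il})(1,t_{il})^\top(1,t_{il}),\tag{3}$$

where $t_{il}=(u_l-u_i)/h_j$. It reproduces affine functions of $u$.

Let $\mathbf Z_j,\mathbf Z_j^*,\mathbf m_j\in\mathbb R^n$ hold the sample values of $z_j,z_j^*,m_j(u)$. The Gram matrix $\hat{\mathbf G}$ of the partial residuals has entries

$$\hat G_{jk}=n^{-1}\langle(\mathbf I-\mathbf S_j)\mathbf Z_j,(\mathbf I-\mathbf S_k)\mathbf Z_k\rangle .$$

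The statistics $\hat\rho(0,j|\mathcal S)$, computed recursively in [8], are the partial correlations of $\hat{\mathbf G}$.

**Lemma 1.** *Let $\mathbf H$ be positive definite and $\mathbf G$ symmetric. Suppose $|\mathbf w^\top(\mathbf G-\mathbf H)\mathbf w|\le\eta\,\mathbf w^\top\mathbf H\mathbf w$ for all $\mathbf w$, where $\eta<1$. Then corresponding partial correlations of $\mathbf G$ and $\mathbf H$ differ by at most $2\eta$.*

Let $\mathcal I$ be the family of sets $I\subseteq\{0,\ldots,p\}$ with $0\in I$ and $|I|\le s+2$. Let $\mathcal W$ be the set of vectors $\mathbf w$ supported on some $I\in\mathcal I$ with $\mathbf w^\top\boldsymbol\Sigma\mathbf w=1$. With $|\cdot|$ the Euclidean norm, define the sparse eigenvalue, the bias vector and the mean squared bias by

$$\lambda_n=\min_{I\in\mathcal I}\lambda_{\min}(\boldsymbol\Sigma_{II}),\qquad \boldsymbol\theta(\mathbf w)=\sum_jw_j(\mathbf I-\mathbf S_j)\mathbf m_j,\qquad \theta_n=\sup_{\mathbf w\in\mathcal W}n^{-1}|\boldsymbol\theta(\mathbf w)|^2.$$

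For $\mathbf w\in\mathcal W$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_j|w_j|\Big)^2\le(s+2)/\lambda_n.\tag{4}$$

## 3. Consistency of selection by thresholded partial correlations

The thresholds of [8] can be written as

$$T_k=\tanh\left\{\frac{\sqrt{1+\hat\kappa}\;\Phi^{-1}(1-\alpha/2)}{\sqrt{n-k-1}}\right\},\qquad 1+\hat\kappa=\frac1p\sum_{j=1}^p\frac{\hat\mu_{4j}}{3\hat\mu_{2j}^2},$$

where $\hat\mu_{rj}$ is the $r$th central sample moment of $x_j$ and $\Phi$ is the standard normal distribution function.

**Algorithm 1** (selection stage of TPC-PR)**.**

1. Set $\hat{\mathcal A}^{[0]}=\{1,\ldots,p\}$.
2. For $m=1,2,\ldots$, let $\hat{\mathcal A}^{[m]}$ consist of those $j\in\hat{\mathcal A}^{[m-1]}$ with $|\hat\rho(0,j|\mathcal S)|>T_{m-1}$ for every $\mathcal S\subseteq\hat{\mathcal A}^{[m-1]}\setminus\{j\}$ of size $m-1$.
3. Stop at the first $m$ with $|\hat{\mathcal A}^{[m]}|\le m$, and return $\hat{\mathcal A}=\hat{\mathcal A}^{[m]}$.

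Conditions (B1)–(B8) of [8] are listed in Section 5.1. The exponent $d\in(0,1/2)$ comes from the signal condition (B3). Our two further conditions are:

- **(C1)** $\theta_n=o_p(n^{-d})$.
- **(C2)** Either $h_0=\cdots=h_p$, or $1/\lambda_n=\mathcal O(n^{1/15})$.

**Theorem 1.** *Assume partial faithfulness and (B1)–(B8). Let $p=\mathcal O\{\exp(n^a)\}$ and $|\mathcal A|=\mathcal O(n^b)$, where $a,b\ge0$ and $a+b<(1-2d)/5$. If (C1) and (C2) hold, there is a sequence $\alpha\to0$ for which $\Pr(\hat{\mathcal A}\ne\mathcal A)\to0$.*

**Corollary 1.** *Suppose $p\ge n$. Then (C1) and (C2) follow from the other assumptions of Theorem 1 in each of these cases:*

1. *$|\mathcal A|=o(\ln n)$;*
2. *$1/\lambda_n=\mathcal O(n^{1/15})$;*
3. *the bandwidths are equal, and either the generator $\phi$ in (B7) does not depend on $n$ or $|\mathcal A|=o(\ln p)$.*

Case 1 shows that, for $p\ge n$, the statement of [8] holds under its own hypotheses with $b=0$ and any $a\in(0,(1-2d)/5)$. Cases 2 and 3 allow polynomially many active predictors.

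The proof of Theorem 1 does not use (B4), and it uses ellipticity only to obtain the moment bound (5). The theorem therefore holds with (5) in place of (B7). This is useful because (B1) and (B7) force the $m_j$ to be nearly constant when $p$ is large; see (11).

## 4. A counterexample in fixed dimension

Fix $d\in(0,1/2)$. Let $(v,\zeta_1,\zeta_2,\epsilon)$ be uniform on the unit sphere of $\mathbb R^4$. Then $v$ has density $F'(t)=(2/\pi)\sqrt{1-t^2}$ on $[-1,1]$. Put $u=F(v)$, $g=F^{-1}$, and

$$x_1=\zeta_1,\qquad x_2=v+\zeta_2,\qquad y=g(u)+n^{-d}x_1+\epsilon.$$

Use the uniform kernel on $[-1,1]$ and the common bandwidth $h=1/\ln n$.

**Proposition 1.** *This model is partially faithful and satisfies (B1)–(B8) and (C2), with $p=2$ and $\mathcal A=\{1\}$. Nevertheless, $\Pr(\hat{\mathcal A}=\mathcal A)\to0$ for every sequence $\alpha$.*

The growth conditions hold here for all $a,b\ge0$. Thus no choice of exponents rescues the printed statement, and (C1) cannot be dropped from Theorem 1.

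## 5. Conditions and proofs

### 5.1. Regularity conditions and lemmas

These are the conditions of [8], with constants independent of $n$ and $j$. We omit some moment and derivative bounds that we do not need; they also hold in Proposition 1.

- **(B1)** The $m_j$ are uniformly bounded, and $\mathrm{var}(z_j^*)\ge\delta_1>0$.
- **(B2)** For some $s_0>0$, the functions $\mathrm E\{\exp(s_0z_j^2)|u\}$ are uniformly bounded.
- **(B3)** Each nonzero $\rho(0,j|\mathcal S)$ with $|\mathcal S|\le s$ has absolute value at least $c_n$, where $1/c_n=\mathcal O(n^d)$.
- **(B4)** $|\rho(j,k|\mathcal S)|\le\tau<1$ for $0\le j<k\le p$ and $|\mathcal S|\le s$.
- **(B5)** The support $\mathbb U$ of $u$ is a fixed bounded interval, on which its density is bounded away from zero.
- **(B6)** $K$ is a bounded symmetric density.
- **(B7)** $(v,\mathbf x,y)$ is elliptical with characteristic generator $\phi$, where $u=\psi(v)$ and $v$ generate the same $\sigma$-field.
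- **(B8)** The bandwidths are nonrandom, $\max_jh_j\to0$, and $n\min_jh_j^3\to\infty$.

In [8], (B3) is printed with $c_n=\mathcal O(n^{-d})$. We read it as a lower bound on $c_n$, as in [1] and as the proof in [8] requires. We also read the bounded support in (B5) as an interval.

Below, $c$ and $C$ are positive constants that may change from line to line, $n$ is large, and $\|\cdot\|_r$ is the $L^r$ norm.

*Proof of Lemma 1.* Restrict to the two coordinates in question and the conditioning set. Let $Q_{\mathbf G}(t,t')$ be the minimum of $\mathbf w^\top\mathbf G\mathbf w$ when those two coordinates equal $t,t'$. This is the quadratic form of the Schur complement, whose correlation is the partial correlation. Inequalities pass to minima, so $|Q_{\mathbf G}-Q_{\mathbf H}|\le\eta Q_{\mathbf H}$.

Rescale the two coordinates so that

$$Q_{\mathbf H}=t^2+2\rho tt'+t'^2,\qquad Q_{\mathbf G}=g_1t^2+2g_{12}tt'+g_2t'^2.$$

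Evaluation at $(1,0)$, $(0,1)$ and $(1,\pm1)$ shows that $|g_1-1|$, $|g_2-1|$ and $|g_{12}-\rho|$ are at most $\eta$. The partial correlation $\hat\rho=g_{12}/\sqrt{g_1g_2}$ of $\mathbf G$ then satisfies $|\hat\rho-g_{12}|=|\hat\rho|\,|1-\sqrt{g_1g_2}|\le\eta$. □

**Lemma 2** (Rio [9])**.** *For $r\ge2$ and martingale differences $D_1,\ldots,D_n\in L^r$, we have $\|\sum_iD_i\|_r^2\le(r-1)\sum_i\|D_i\|_r^2$.*

*Proof.* Let $\mathrm E(D|X)=0$, with $X$ not almost surely zero, and put $\varphi(t)=\|X+tD\|_r^2$. Then $\varphi'(0)=0$. Differentiating twice, discarding a nonpositive term and applying Hölder's inequality gives

$$\varphi''(t)\le2(r-1)\|X+tD\|_r^{2-r}\,\mathrm E(|X+tD|^{r-2}D^2)\le2(r-1)\|D\|_r^2.$$

Hence $\|X+D\|_r^2\le\|X\|_r^2+(r-1)\|D\|_r^2$, which also holds for $X=0$. Induction completes the proof. □

**Lemma 3.** *Assume (B5), (B6), (B8) and $\ln p=o(n^{2/3})$. There is an event $\Omega_n$, determined by $u_1,\ldots,u_n$ and with probability tending to one, on which the smoothers are defined and, for all $i,j$,*

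$$|S_{j,ii}|+\sum_lS_{j,il}^2\le C/(nh_j)\le Cn^{-2/3}.$$

*Proof.* Choose two bounded sets $E_1,E_2\subset(0,\infty)$ of positive measure, with $\sup E_1<\inf E_2$, on which $K\ge c$. Given $u_i$, choose a sign for which $u_i\pm h_j(E_1\cup E_2)\subset\mathbb U$.

For $k=1,2$, the number of $l$ with $\pm t_{il}\in E_k$ is binomial with mean at least $cnh_j$. By Chernoff's bound, all these counts exceed half their means, except with probability at most $2n(p+1)\exp(-cn^{2/3})\to0$. Call this event $\Omega_n$. On it, every $\mathbf M_i$ is invertible.

For any real $r$, the identity $t'-t=t'(1-rt)-t(1-rt')$ shows that $|1-rt|\ge c$ throughout at least one of $E_1,E_2$. Therefore

$$1/(\mathbf M_i^{-1})_{11}=\min_r\sum_lK(t_{il})(1-rt_{il})^2\ge cnh_j.$$

Finally, (3) gives $S_{j,ii}=K(0)(\mathbf M_i^{-1})_{11}$ and $\sum_lS_{j,il}^2\le(\sup K)(\mathbf M_i^{-1})_{11}$. □

### 5.2. Proof of Theorem 1

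Set

$$q=n^{(1-2d)/5},\qquad L=q^{1/2}n^{1/30},\qquad \delta=Lqn^{-1/3}=n^{-3d/5}.$$

Then $q^{5/2}n^{-1/2}=n^{-d}$, $qn^{-1/2}\le\delta$, and $(s+2)\ln(p+1)=o(q)$. By Markov's inequality, $\Pr(|X|>3\|X\|_q)\le3^{-q}$. An $L^q$ bound therefore holds, up to a factor $3$ and with probability tending to one, for $\exp\{o(q)\}$ variables at once.

**Step 1: Moments.** By (B1) and (B2), the $L^r$ norms of $z_j$ and $z_j^*$ given $u$ are at most $C\sqrt r$ for all $r\ge1$.

Write $\mathbf z=\mathrm E\mathbf z+\boldsymbol\gamma(v-\mathrm Ev)+\tilde{\mathbf z}$, with $\tilde{\mathbf z}$ uncorrelated with $v$. By (B7), the characteristic function of $(v,\mathbf w^\top\tilde{\mathbf z})$ depends on $\mathbf w$ only through $\mathrm{var}(\mathbf w^\top\tilde{\mathbf z})$. Comparing $\mathbf w$ with $-\mathbf w$ gives $\mathrm E(\tilde{\mathbf z}|v)=0$, so $\tilde{\mathbf z}=\mathbf z^*$. Each $\mathbf w^\top\mathbf z^*$ of unit variance thus has the same law given $u$ as $z_0^*/\mathrm{sd}(z_0^*)$. Hence

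$$\{\mathrm E(|\mathbf w^\top\mathbf z^*|^r\,|\,u)\}^{1/r}\le C\sqrt r\qquad(\mathbf w\in\mathcal W,\ r\ge1).\tag{5}$$

**Step 2: One direction.** Fix $\mathbf w\in\mathcal W$ and write

$$\sum_jw_j(\mathbf I-\mathbf S_j)\mathbf Z_j=\boldsymbol\xi+\boldsymbol\theta-\mathbf e,$$

where $\boldsymbol\xi=\sum_jw_j\mathbf Z_j^*$, $\boldsymbol\theta=\boldsymbol\theta(\mathbf w)$, $e_i=\sum_le_{il}$ and $e_{il}=\sum_jw_jS_{j,il}Z_{j,l}^*$. Then

$$\mathbf w^\top\hat{\mathbf G}\mathbf w-1=\frac1n\sum_i(\xi_i^2-1)+R,\qquad R=\frac1n\big(|\boldsymbol\theta-\mathbf e|^2+2\boldsymbol\xi^\top\boldsymbol\theta-2\boldsymbol\xi^\top\mathbf e\big).$$

The variables $\xi_i^2-1$ are independent and centered, so Lemma 2 and (5) give

$$\Big\|\frac1n\sum_i(\xi_i^2-1)\Big\|_q\le Cq^{3/2}n^{-1/2}=Cn^{-d}/q.\tag{6}$$

For the rest of this step, condition on $u_1,\ldots,u_n$ in $\Omega_n$. The vector $\boldsymbol\theta$ is now fixed, and $\xi_l$ and $e_{il}$ are centered functions of the $l$th observation. Lemma 3 yields

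$$\Big(\sum_l\|e_{il}\|_{2q}^2\Big)^{1/2}\le CL\sqrt q\,n^{-1/3},\qquad\|e_{ii}\|_{2q}\le CL\sqrt q\,n^{-2/3}.\tag{7}$$

Indeed, if the bandwidths are equal, then $e_{il}=S_{0,il}\xi_l$ and (5) applies. Otherwise, use the triangle inequality over $j$, since $\sum_j|w_j|\le L$ by (4) and (C2).

By (7) and Lemma 2, $\|\sum_{l\in J}e_{il}\|_{2q}\le C\delta$ for every fixed set $J$. Together with another use of Lemma 2, this gives

$$\|n^{-1}|\boldsymbol\theta-\mathbf e|^2\|_q\le2\theta_n+C\delta^2,\qquad \|n^{-1}\boldsymbol\xi^\top\boldsymbol\theta\|_q\le Cq\sqrt{\theta_n/n}\le C(\theta_n+\delta^2).$$

Split the remaining term as

$$\boldsymbol\xi^\top\mathbf e=\sum_i\xi_i\sum_{l<i}e_{il}+\sum_i\xi_i\sum_{l>i}e_{il}+\sum_i\xi_ie_{ii}.$$

The first sum is a martingale, and so is the second when the observations are read in reverse order. By Hölder's inequality, their increments have $L^q$ norm at most $C\sqrt q\,\delta$. Lemma 2 for these two sums and (7) for the third give

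$$\|n^{-1}\boldsymbol\xi^\top\mathbf e\|_q\le Cqn^{-1/2}\delta+CLqn^{-2/3}\le C\delta^2.$$

Consequently,

$$\|R\|_q\le C(\theta_n+\delta^2).\tag{8}$$

**Step 3: All directions.** The unit sphere of $\mathbb R^k$ has a subset of at most $9^k$ points on which the largest absolute value of any quadratic form is at least half its maximum over the sphere [11, Lemmas 5.2 and 5.4]. Apply this for each $I\in\mathcal I$, with the inner product defined by $\boldsymbol\Sigma_{II}$.

This produces at most $(p+1)^{s+1}9^{s+2}=\exp\{o(q)\}$ vectors in $\mathcal W$. Markov's inequality, applied to (6) and conditionally to (8), gives

$$\sup_{\mathbf w\in\mathcal W}|\mathbf w^\top\hat{\mathbf G}\mathbf w-1|=\mathcal O_p(n^{-d}/q+n^{-6d/5}+\theta_n).$$

The right side is $o_p(n^{-d})$ by (C1). By Lemma 1,

$$\max_{j,\ |\mathcal S|\le s}|\hat\rho(0,j|\mathcal S)-\rho(0,j|\mathcal S)|=o_p(n^{-d}).\tag{9}$$

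**Step 4: Thresholds.** For $k\le4$, Lemma 2 bounds the $L^q$ norm of $n^{-1}\sum_ix_{ij}^k-\mathrm Ex_j^k$ by $Cq^{5/2}n^{-1/2}=Cn^{-d}$. These sample moments are therefore consistent uniformly in $j$. Since $\mathrm{var}(x_j)\ge\delta_1$, we have $1/3\le1+\hat\kappa\le C$ with probability tending to one.

Take $\alpha=2\{1-\Phi(c_0n^{1/2-d})\}$, which tends to zero. Recall that $t/2\le\tanh t\le t$ on $[0,1]$. For a small enough constant $c_0>0$, with probability tending to one,

$$c_0n^{-d}/4\le T_k\le c_n/2\qquad(0\le k\le s).\tag{10}$$

By (9), (10) and (B3), with probability tending to one, every test with $|\mathcal S|\le s$ is correct:

$$|\hat\rho(0,j|\mathcal S)|>T_{|\mathcal S|}\iff\rho(0,j|\mathcal S)\ne0.$$

**Step 5: The algorithm.** On this event, (2) shows that no active variable is removed at any stage $m\le s+1$. If the algorithm stops at some $m\le s$, its output contains $\mathcal A$ and has at most $s$ elements, so it equals $\mathcal A$.

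Otherwise, it reaches stage $s+1$ and tests each surviving inactive variable with $\mathcal S=\mathcal A$. By (2), all of them are removed, and the algorithm stops with $\hat{\mathcal A}=\mathcal A$. □

### 5.3. Proof of Corollary 1

An elliptical vector is an affine image of $r\mathbf U$, where $\mathbf U$ is uniform on the unit sphere and independent of $r\ge0$ [2, Chapter 2]. Here the dimension is $p+2$, so $v-\mathrm Ev$ is distributed as a multiple of $rU_1$. It follows that

$$\mathrm{var}(v)\le\|v-\mathrm Ev\|_\infty^2/(p+2).$$

By Step 1, $m_j(u)=\mathrm Ez_j+\gamma_j(v-\mathrm Ev)$, and this is bounded by (B1). Hence

$$\max_j\gamma_j^2\,\mathrm{var}(v)\le C/p.\tag{11}$$

The matrix $\mathbf I-\mathbf S_j$ annihilates constants. On $\Omega_n$, its operator norm is at most $Cn^{1/6}$, since Lemma 3 bounds the Frobenius norm of $\mathbf S_j$. With (4) and (11), this gives

$$\theta_n=\mathcal O_p\{(s+2)n^{1/3}/(\lambda_np)\}.\tag{12}$$

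Next, fix $j\in I\in\mathcal I$. Regress $z_j^*$ on the other variables of $I$, adding them one at a time, with $z_0^*$ last if $j\ne0$. By (B4), each addition multiplies the residual variance by at least $1-\tau^2$. The final residual variance is the reciprocal of the corresponding diagonal entry of $\boldsymbol\Sigma_{II}^{-1}$. Taking the trace,

$$1/\lambda_n\le(s+2)\,\delta_1^{-1}(1-\tau^2)^{-(s+1)}.\tag{13}$$

In Case 2, (C2) holds, and (12) gives $\theta_n=\mathcal O_p(qn^{-3/5})=o_p(n^{-d})$. Case 1 reduces to Case 2 by (13).

In Case 3, (C2) holds by assumption. If $s=o(\ln p)$, then (12) and (13) give $\theta_n=\mathcal O_p(n^{1/3}p^{-1+o(1)})=o_p(n^{-d})$. If $\phi$ is fixed, then so is the standardized law of $v$, and the variance bound above forces $v$ to be unbounded because $p\to\infty$. Now (B1) gives $\boldsymbol\gamma=\mathbf 0$, so $\theta_n=0$. □

### 5.4. Proof of Proposition 1

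**Step 1: The conditions.** All variables are bounded, $u$ is uniform on $[0,1]$, and $(v,\mathbf x,y)$ is elliptical. Sign symmetry gives $\mathrm E(\epsilon|u)=\mathrm E(\epsilon|x_j)=0$ and

$$\mathbf z^*=(n^{-d}\zeta_1+\epsilon,\ \zeta_1,\ \zeta_2)^\top,\qquad\boldsymbol\Sigma=\mathbf I/4+\mathcal O(n^{-d}).$$

For every $\mathcal S$, we have $\rho(0,1|\mathcal S)=(1+n^{2d})^{-1/2}$ and $\rho(0,2|\mathcal S)=\rho(1,2|\mathcal S)=0$. Partial faithfulness, (B1)–(B8) and (C2) follow.

**Step 2: The bias.** Let $\mathbf S$ be the common smoother, $\boldsymbol\theta=(\mathbf I-\mathbf S)(v_1,\ldots,v_n)^\top$ and $\vartheta=|\boldsymbol\theta|^2/n$. By Hoeffding's inequality, the entries of $\mathbf M_i/(nh)$ are within $o_p(1)$ of their means given $u_i$, uniformly in $i$. Each window thus contains $\mathcal O_p(nh)$ points, uniformly in $i$. Lemma 3 and the Cauchy–Schwarz inequality then give $\max_i\sum_l|S_{il}|=\mathcal O_p(1)$, so $\vartheta=\mathcal O_p(1)$.

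For $u_i\in[2/3,3/4]$, the matrix $\mathbf M_i/(nh)$ tends uniformly to $\mathrm{diag}(1,1/3)$, so $S_{il}=K(t_{il})\{1+o_p(1)\}/(nh)$. Also, $g''=-F''(g)/F'(g)^3\ge c$ on $[0.6,0.8]$. Since $\mathbf S$ reproduces affine functions, with probability tending to one all such $i$ satisfy

$$-\{\boldsymbol\theta\}_i=\sum_lS_{il}\{g(u_l)-g(u_i)-g'(u_i)(u_l-u_i)\}\ge ch^2\sum_lS_{il}t_{il}^2\ge ch^2.$$

A positive fraction of the $u_i$ lie in $[2/3,3/4]$. Hence $\vartheta\ge c/\ln^4n$ with probability tending to one.

**Step 3: The failure.** The residual vectors are $\mathbf Z_j^*+\gamma_j\boldsymbol\theta-\mathbf S\mathbf Z_j^*$, with $\boldsymbol\gamma=(1,0,1)^\top$. Conditional second moments and Lemma 3 give $|\mathbf S\mathbf Z_j^*|^2/n=\mathcal O_p(n^{-2/3})$ and $\boldsymbol\theta^\top\mathbf Z_j^*/n=\mathcal O_p(n^{-1/2})$. With $d'=\min(d,1/3)$, it follows that

$$\hat{\mathbf G}=\mathbf I/4+\vartheta\boldsymbol\gamma\boldsymbol\gamma^\top+\mathcal O_p(n^{-d'}).$$

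By Lemma 1, $\hat\rho(0,1|\emptyset)=\mathcal O_p(n^{-d'})$, whereas both $\hat\rho(0,2|\emptyset)$ and $\hat\rho(0,2|\{1\})$ equal $4\vartheta/(1+4\vartheta)+\mathcal O_p(n^{-d'})$. With probability tending to one, each of the last two exceeds $2|\hat\rho(0,1|\emptyset)|$.

Concavity of $\tanh$ gives $T_1\le2T_0$ for every $\alpha$. On the event just described, if $x_1$ survives the first stage, then $x_2$ passes both of its tests and is selected. In either case $\hat{\mathcal A}\ne\{1\}$. □

## 6. Conclusion

Under (B1)–(B8), partial faithfulness, (C1) and (C2), the consistency of TPC-PR for all $a+b<(1-2d)/5$ follows from one relative bound on the residual Gram matrix. Some control of the bias is necessary, so the theorem of [8] cannot hold in its printed generality. For $p\ge n$, the original hypotheses suffice in the cases of Corollary 1. Outside those cases we neither prove nor refute their sufficiency for $p\ge n$. In particular, we do not know whether (C2) can be removed.
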